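# A Short Proof of the Linear Complexity of the Natural Gradient for Multilayer Perceptrons

Claude

*Autonomous unpublished manuscript*

**Yang and Amari determined the block structure of the inverse Fisher information matrix of an n-m-1 perceptron with white gaussian input, and deduced that the natural gradient costs $O(n)$ flops for fixed $m$. We prove their theorem by writing down the inverse and checking it with one multiplication. The coefficients in the theorem turn out to be the entries of the inverses of two moment matrices, of orders at most $m(m+2)$ and $m$.**

## 1 Introduction

Yang and Amari (1998) proved that the natural gradient of Amari (1998) is inexpensive for a perceptron with many inputs and few hidden neurons. Their theorem 1 describes every block of the inverse Fisher information matrix by coefficients that can be found in $O(n)$ flops, where $n$ is the input dimension. Their corollary 1 concludes that the whole inverse costs $O(n^2)$ flops and the natural gradient $O(n)$. The proof starts from a representation of the Fisher information matrix in Yang and Amari (1997). It inverts the hidden-weight block recursively inside an algebra of matrices, and then follows several classes of matrices through a Schur complement, using nine lemmas in all.

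Rattray and Saad (1999) and Inoue, Park, and Okada (2003) rely on this procedure for general committee machines and work out the inverse in symmetric cases. For one neuron, Amari, Karakida, and Oizumi (2018) read off the inverse from a block-diagonal form. Their calculation is the closest in method to ours, which extends it to any number of coupled hidden neurons. Splitting the input along the span of the weights is Yang and Amari's idea, and reducing gaussian averages to that span is standard in on-line learning (Saad & Solla, 1995). Inverting a Kronecker product factor by factor is familiar from approximate methods (Martens & Grosse, 2015). What we add is to split the whole gradient vector before averaging. The Fisher information matrix then becomes a sum of two terms that can be inverted separately, so that no recursion, Schur complement, or closure lemma is needed.

Section 2 fixes the model. Section 3 splits the Fisher information matrix, first for a single neuron and then in general. Section 4 proves the theorem and its corollary, and section 5 concludes. The only lemma is proved in the appendix, and no result of the works above is assumed.

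## 2 The Stochastic Perceptron and Its Natural Gradient

The network has $n$ inputs, $m\le n$ hidden neurons, and the output

$$z=f(\boldsymbol x;\boldsymbol\theta)+\xi,\qquad f(\boldsymbol x;\boldsymbol\theta)=\sum_{i=1}^m a_i\varphi(\boldsymbol w_i^T\boldsymbol x+b_i). \tag{2.1}$$

Here $\varphi$ is differentiable, and the input $\boldsymbol x\sim N(\boldsymbol 0,\boldsymbol I)$ and the noise $\xi\sim N(0,\sigma^2)$ are independent. We stack column vectors with semicolons, so the parameter is $\boldsymbol\theta=(\boldsymbol w_1;\cdots;\boldsymbol w_m;\boldsymbol a;\boldsymbol b)$. Put $\boldsymbol W=[\boldsymbol w_1,\cdots,\boldsymbol w_m]$, and define $\boldsymbol h,\boldsymbol g\in\Re^m$ by

$$h_i=\varphi(\boldsymbol w_i^T\boldsymbol x+b_i),\qquad g_i=a_i\varphi'(\boldsymbol w_i^T\boldsymbol x+b_i).$$

With the Kronecker product $\boldsymbol g\otimes\boldsymbol x=(g_1\boldsymbol x;\cdots;g_m\boldsymbol x)$, the gradient of $f$ with respect to $\boldsymbol\theta$ is

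$$\nabla f=(\boldsymbol g\otimes\boldsymbol x;\ \boldsymbol h;\ \boldsymbol g). \tag{2.2}$$

The gradient of the log-likelihood is $\xi\nabla f/\sigma^2$. The Fisher information matrix is therefore $\boldsymbol A/\sigma^2$, where

$$\boldsymbol A=E[\nabla f(\nabla f)^T]. \tag{2.3}$$

The natural gradient of the loss $l_1=\frac12(z-f)^2$ is

$$\widetilde\nabla l_1=\boldsymbol A^{-1}\nabla l_1=(f-z)\boldsymbol A^{-1}\nabla f. \tag{2.4}$$

We assume only what this definition requires, namely that $\boldsymbol A$ is finite and nonsingular. By equation 2.3, it is then positive definite.

Costs are counted as in Yang and Amari (1998). Arithmetic is exact, and the bounds $O(n)$ and $O(n^2)$ refer to fixed $m$. Gaussian integrals in at most $m$ variables are supplied, in closed form or numerically, at a cost that does not depend on $n$. When we display powers of $m$, they count the work apart from these integrals.

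## 3 Splitting the Fisher Information Matrix

**3.1 Single-Layer Perceptron.** The known case $f=\varphi(\boldsymbol w^T\boldsymbol x+b)$ shows what to expect. Take orthonormal input coordinates $y,x_2,\cdots,x_n$ with the first axis along $\boldsymbol w$. The gradient has the components $gy,\ g,\ gx_2,\cdots,gx_n$, where $g=\varphi'(\|\boldsymbol w\|y+b)$. The $x_j$ are standard gaussians, independent of $y$ and of each other. With the components in this order,

$$\boldsymbol A=\mathrm{diag}\left(\begin{bmatrix}d_2&d_1\\ d_1&d_0\end{bmatrix},\ d_0\boldsymbol I_{n-1}\right),\qquad d_r=E[g^2y^r].$$

Each input direction that the neuron ignores contributes one more copy of the threshold entry $d_0$. We now show that a multilayer perceptron behaves in the same way.

**3.2 Multilayer Perceptron.** Choose a maximal linearly independent subset of the $\boldsymbol w_i$, and normalize its members to form the columns of $\boldsymbol U=[\boldsymbol u_1,\cdots,\boldsymbol u_k]$. Yang and Amari treat the case $k=m$, where $\boldsymbol u_i=\boldsymbol w_i/\|\boldsymbol w_i\|$. Following them, we set

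$$\boldsymbol R=\boldsymbol U^T\boldsymbol U,\qquad \boldsymbol V=[\boldsymbol v_1,\cdots,\boldsymbol v_k]=\boldsymbol U\boldsymbol R^{-1},\qquad \Omega_0=\boldsymbol I-\boldsymbol V\boldsymbol U^T.$$

Thus $\boldsymbol V^T\boldsymbol U=\boldsymbol I$, and $\Omega_0$ is the orthogonal projection onto the subspace perpendicular to all the weights.

Let $\boldsymbol y=\boldsymbol U^T\boldsymbol x\sim N(\boldsymbol 0,\boldsymbol R)$. Since $\boldsymbol W^T\Omega_0=\boldsymbol 0$,

$$\boldsymbol x=\boldsymbol V\boldsymbol y+\Omega_0\boldsymbol x,\qquad \boldsymbol W^T\boldsymbol x=(\boldsymbol W^T\boldsymbol V)\boldsymbol y. \tag{3.1}$$

Hence $\boldsymbol h$ and $\boldsymbol g$ are functions of $\boldsymbol y$. Define

$$\boldsymbol s=(\boldsymbol g\otimes\boldsymbol y;\ \boldsymbol h;\ \boldsymbol g),\qquad \boldsymbol F=E[\boldsymbol s\boldsymbol s^T],\qquad \boldsymbol C=E[\boldsymbol g\boldsymbol g^T]. \tag{3.2}$$

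The matrix $\boldsymbol F$ has order $m(k+2)$, and $\boldsymbol C$ is its lower right $m\times m$ corner. The entries of $\boldsymbol F$ are gaussian integrals in $k$ variables, determined by $\boldsymbol R$, $\boldsymbol W^T\boldsymbol V$, $\boldsymbol a$, and $\boldsymbol b$. Apart from factors $a_i$ and a multiplication by $\boldsymbol R^{-1}$, they are the same integrals that Yang and Amari's algorithm uses.

For an $n\times k$ matrix $\boldsymbol X$ and an $m\times m$ matrix $\boldsymbol M$, write

$$\widehat{\boldsymbol X}=\begin{bmatrix}\boldsymbol I_m\otimes\boldsymbol X&\boldsymbol 0\\ \boldsymbol 0&\boldsymbol I_{2m}\end{bmatrix},\qquad K(\boldsymbol M)=\begin{bmatrix}\boldsymbol M\otimes\Omega_0&\boldsymbol 0\\ \boldsymbol 0&\boldsymbol 0_{2m}\end{bmatrix},$$

where $\boldsymbol M\otimes\Omega_0$ has the blocks $M_{ij}\Omega_0$. In this notation $\boldsymbol s=\widehat{\boldsymbol U}^T\nabla f$, so $\boldsymbol F$ is finite and

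$$\boldsymbol F=\widehat{\boldsymbol U}^T\boldsymbol A\widehat{\boldsymbol U}. \tag{3.3}$$

The following identity takes the place of the block-by-block formulas in lemmas 2 and 3 of Yang and Amari (1998).

**Lemma 1.** $\boldsymbol A=\widehat{\boldsymbol V}\boldsymbol F\widehat{\boldsymbol V}^T+K(\boldsymbol C).$

The appendix derives it from the independence of $\boldsymbol y$ and $\Omega_0\boldsymbol x$.

## 4 Complexity of the Inverse and the Natural Gradient

**4.1 Inverse of the Fisher Information Matrix.** We divide $\boldsymbol A^{-1}=[\boldsymbol A^{ij}]$ and $\boldsymbol F^{-1}=[\boldsymbol F^{ij}]$ into $(m+2)\times(m+2)$ blocks. The indices $1,\cdots,m$ refer to the hidden weights, $m+1$ to $\boldsymbol a$, and $m+2$ to $\boldsymbol b$. The entries of $\boldsymbol C^{-1}$ are written $c^{ij}$.

**Theorem 1.** *The matrices $\boldsymbol F$ and $\boldsymbol C$ are nonsingular, and*

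$$\boldsymbol A^{-1}=\widehat{\boldsymbol U}\boldsymbol F^{-1}\widehat{\boldsymbol U}^T+K(\boldsymbol C^{-1}). \tag{4.1}$$

*That is, the blocks of the symmetric matrix $\boldsymbol A^{-1}$ are*

$$\boldsymbol A^{ij}=\begin{cases}c^{ij}\Omega_0+\boldsymbol U\boldsymbol F^{ij}\boldsymbol U^T,& i,j\le m,\\ \boldsymbol U\boldsymbol F^{ij},& i\le m<j,\\ \boldsymbol F^{ij},& i,j>m.\end{cases} \tag{4.2}$$

*The matrices $\boldsymbol U$, $\boldsymbol V$, $\boldsymbol F^{-1}$, and $\boldsymbol C^{-1}$ can be computed in $O(m^2n+m^6)$ flops, which is $O(n)$ for fixed $m$.*

**Proof.** The columns of $\widehat{\boldsymbol U}$ are independent, so $\boldsymbol F$ is positive definite by equation 3.3. Its principal submatrix $\boldsymbol C$ is then positive definite too.

From $\boldsymbol V^T\boldsymbol U=\boldsymbol I$, $\boldsymbol V^T\Omega_0=\boldsymbol 0$, $\Omega_0\boldsymbol U=\boldsymbol 0$, and $\Omega_0^2=\Omega_0$ we get, in turn,

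$$\widehat{\boldsymbol V}^T\widehat{\boldsymbol U}=\boldsymbol I,\quad \widehat{\boldsymbol V}^TK(\boldsymbol C^{-1})=\boldsymbol 0,\quad K(\boldsymbol C)\widehat{\boldsymbol U}=\boldsymbol 0,\quad K(\boldsymbol C)K(\boldsymbol C^{-1})=K(\boldsymbol I).$$

Therefore

$$\left(\widehat{\boldsymbol V}\boldsymbol F\widehat{\boldsymbol V}^T+K(\boldsymbol C)\right)\left(\widehat{\boldsymbol U}\boldsymbol F^{-1}\widehat{\boldsymbol U}^T+K(\boldsymbol C^{-1})\right)=\widehat{\boldsymbol V}\widehat{\boldsymbol U}^T+K(\boldsymbol I)=\boldsymbol I,$$

where the last step uses $\boldsymbol V\boldsymbol U^T+\Omega_0=\boldsymbol I$. The first factor is $\boldsymbol A$ by lemma 1, and equation 4.1 follows.

Selecting the columns of $\boldsymbol U$ by elimination and forming $\boldsymbol R$, $\boldsymbol V$, and $\boldsymbol W^T\boldsymbol V$ take $O(m^2n)$ flops. After this, $n$ plays no part. The integrals in equation 3.2 give $\boldsymbol F$ and $\boldsymbol C$, and inverting them takes $O(m^6)$ flops. ∎

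This contains theorem 1 of Yang and Amari (1998). They take $k=m$ and assume that the hidden-weight block of $\boldsymbol A$ and its Schur complement are nonsingular, which makes $\boldsymbol A$ nonsingular. Their three assertions, in their notation, are the three lines of equation 4.2:

1. Each block of $\boldsymbol B^{11}=[\boldsymbol A^{ij}]_{i,j\le m}$ equals $a_{ij}\Omega_0+\sum_{p,q}b^{ij}_{pq}\boldsymbol u_p\boldsymbol v_q^T+\sum_{p,q}z^{ij}_{pq}\boldsymbol u_p\boldsymbol u_q^T$, with coefficients that cost $O(n)$ flops. Take $a_{ij}=c^{ij}$, $b^{ij}_{pq}=0$, and $(z^{ij}_{pq})=\boldsymbol F^{ij}$.
2. The $(i,j)$th block of $\boldsymbol B^{12}=[\boldsymbol A^{i,m+j}]_{i\le m,\,j\le2}$ has $q$th column $-\sum_p y_{ij}^{pq}\boldsymbol u_p$, with coefficients that cost $O(n)$ flops. Take $(y_{ij}^{pq})=-\boldsymbol F^{i,m+j}$.
3. The matrix $\boldsymbol B^{22}=[\boldsymbol A^{ij}]_{i,j>m}$ costs $O(n)$ flops. It is the lower right $2m\times2m$ corner of $\boldsymbol F^{-1}$.

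**4.2 Natural Gradient.** Their corollary follows by evaluating the formulas in theorem 1.

**Corollary 1.** *For fixed $m$, all entries of $\boldsymbol A^{-1}$ can be computed in $O(n^2)$ flops. For any vector $\boldsymbol d$, the product $\boldsymbol A^{-1}\boldsymbol d$ can be computed in $O(n)$ flops. In particular, the natural gradient costs $O(n)$ flops.*

**Proof.** Each of the $(m+2)^2$ blocks of $\boldsymbol A^{-1}$ can be written out from equation 4.2 in $O(mn^2)$ flops. To find $\boldsymbol A^{-1}\boldsymbol d$, apply the factors in equation 4.1 from right to left, using $\Omega_0\boldsymbol d_j=\boldsymbol d_j-\boldsymbol V(\boldsymbol U^T\boldsymbol d_j)$ on the first $m$ blocks of $\boldsymbol d$. This takes $3m$ products of a vector with $\boldsymbol U^T$, $\boldsymbol U$, or $\boldsymbol V$, one product with $\boldsymbol F^{-1}$, and $m$ linear combinations of $m+1$ vectors in $\Re^n$. These add $O(m^2n+m^4)$ flops to the cost in theorem 1. ∎

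For a single example $(\boldsymbol x,z)$, the result is explicit. Evaluate $\boldsymbol y$, $\boldsymbol g$, and $\boldsymbol s$ at $\boldsymbol x$, and solve the two small systems $\boldsymbol F\boldsymbol\alpha=\boldsymbol s$ and $\boldsymbol C\boldsymbol\beta=\boldsymbol g$. Equations 2.4 and 4.1 give

$$\widetilde\nabla l_1=(f-z)\left[\widehat{\boldsymbol U}\boldsymbol\alpha+\big(\boldsymbol\beta\otimes(\boldsymbol x-\boldsymbol V\boldsymbol y);\ \boldsymbol 0;\ \boldsymbol 0\big)\right]. \tag{4.3}$$

**4.3 Committee Machine.** Suppose that $\boldsymbol a$ and $\boldsymbol b$ are held fixed and $m<n$. Delete the last $2m$ components of $\nabla f$ and $\boldsymbol s$, together with the matching rows and columns of the block matrices. The proofs carry over, except that $\boldsymbol C$ is no longer a corner of $\boldsymbol F$. To see that it is still positive definite, take a unit vector $\boldsymbol e$ perpendicular to the weights. For $\boldsymbol c\ne\boldsymbol 0$, lemma 1 gives

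$$\boldsymbol c^T\boldsymbol C\boldsymbol c=(\boldsymbol c\otimes\boldsymbol e)^T\boldsymbol A(\boldsymbol c\otimes\boldsymbol e)>0.$$

In discussing this case, Yang and Amari quote $O(m^4)$ for the work that does not involve $n$. That figure is not part of their theorem or corollary, and we claim only $O(m^6)$.

## 5 Conclusion

On the span of the weights, the Fisher information of a multilayer perceptron is described by one small matrix $\boldsymbol F$. Every perpendicular input direction contributes an uncoupled copy of the threshold block $\boldsymbol C$. Inverting these two matrices gives Yang and Amari's block formulas and both of their complexity bounds. It also identifies the coefficients explicitly and removes the requirement that the weight vectors be linearly independent.

## Appendix: Proof of Lemma 1

Put $\boldsymbol x_\perp=\Omega_0\boldsymbol x$. Substituting equation 3.1 into equation 2.2 gives

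$$\nabla f=\widehat{\boldsymbol V}\boldsymbol s+\boldsymbol r,\qquad \boldsymbol r=(\boldsymbol g\otimes\boldsymbol x_\perp;\ \boldsymbol 0;\ \boldsymbol 0). \tag{A.1}$$

The vector $\boldsymbol x_\perp$ has mean zero and covariance $\Omega_0$. It is independent of $\boldsymbol y$, because the two are jointly gaussian and $E[\boldsymbol x_\perp\boldsymbol y^T]=\Omega_0\boldsymbol U=\boldsymbol 0$. Since $\boldsymbol s$ and $\boldsymbol g$ are square-integrable functions of $\boldsymbol y$,

$$E[g_i\boldsymbol s\boldsymbol x_\perp^T]=E[g_i\boldsymbol s]\,E[\boldsymbol x_\perp^T]=\boldsymbol 0,\qquad E[g_ig_j\boldsymbol x_\perp\boldsymbol x_\perp^T]=E[g_ig_j]\,\Omega_0.$$

These equations say that $E[\boldsymbol s\boldsymbol r^T]=\boldsymbol 0$ and $E[\boldsymbol r\boldsymbol r^T]=K(\boldsymbol C)$. Taking second moments in equation A.1 yields $\boldsymbol A=\widehat{\boldsymbol V}\boldsymbol F\widehat{\boldsymbol V}^T+K(\boldsymbol C)$. ∎
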